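# HOW MANY DIRECTIONS DETERMINE THE LAW OF A RANDOM POLYHEDRAL SUBDIFFERENTIAL?

Claude

*Autonomous unpublished manuscript*

The law of the subdifferential of a random function at a point is determined by the finite-dimensional distributions of the function, but not by its one-dimensional ones. We ask how many directions must be observed jointly when the subdifferential is a polytope with at most $v$ vertices in $\mathbb R^m$, $m\ge2$. For uniformly bounded polytopes with uniformly separated vertices the answer is exactly $v$. Without these two restrictions it lies between $v$ and $2v$. For laws with finitely many values it lies between $\lfloor 2v/3\rfloor$ and $\lceil 2v/3\rceil$ in the plane, and equals $v-\Theta(v^{1/\lfloor m/2\rfloor})$ for fixed $m\ge4$. For Markovian subdifferential processes in these classes, the same numbers say exactly how far the distributional hypothesis of Homem-de-Mello's regeneration theorem can be relaxed. If $v$ is not bounded, no finite number of directions suffices.

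*Key words.* Subdifferentials, regenerative processes, random polytopes, support functions, Cramér–Wold theorem.

**1. Introduction.** Regenerative simulation of a nonsmooth system rests on the fact that the subdifferentials $\partial X_n(\theta_0)$ restart together with the process $X_n(\theta_0)$. To verify this, one needs to know which distributional information about a random function $Y$ fixes the law of $\partial Y(\theta_0)$.

Homem-de-Mello (2001, §3) identifies two extremes. An example on a four-point probability space shows that the laws of the individual variables $Y(\theta)$ are insufficient, while Lemma 3.1 of that paper shows that all finite-dimensional distributions together are sufficient. The regeneration theorem proved there (Theorem 3.1) accordingly requires the functions seen at the regeneration epochs to share *all* their finite-dimensional distributions. We study whether distributions of a fixed order $k$ would do.

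The directional derivative is the support function of the subdifferential, so the question is one about random convex sets. For singletons one direction at a time is enough, by the theorem of Cramér and Wold (1936). The closest work on other sets that we know of is Diaye, Koshevoy and Molchanov (2018). They show that the lift expectation of an integrably bounded random convex body encodes precisely the one-dimensional distributions of its support function. They give examples where these fail to determine the law, and special models where they succeed, including convex hulls of iid points and certain finite laws. Their general uniqueness result (Theorem 6.1) uses all orders. We are not aware of earlier bounds on the necessary order in terms of the complexity of the sets.

In queueing and longest-path models the performance measure is a finite maximum, and its subdifferential is typically a polytope. We therefore fix a bound $v$ on the number of vertices. For $m\ge 2$ we obtain the following values of the least sufficient order.

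| Laws on polytopes in $\mathbb R^m$ with at most $v$ vertices | Least sufficient order |
|---|---|
| uniformly bounded, with uniformly separated vertices | exactly $v$ |
| unrestricted | between $v$ and $2v$ |
| finitely many values, $m=2$ | between $\lfloor2v/3\rfloor$ and $\lceil2v/3\rceil$ |
| finitely many values, fixed $m\ge4$, $v\to\infty$ | $v-\Theta(v^{1/\lfloor m/2\rfloor})$ |

The first line is a Cramér–Wold theorem for polytopes whose order does not depend on the dimension. The last two lines show that, for large $v$, no example on a finite probability space can reach the lower bound in the first.

Section 2 fixes notation. Section 3 proves the first two lines of the table and §4 the last two. In §5 we apply the results to regeneration. Section 6 gives examples, and §7 lists what remains open.

**2. Background and basic assumptions.** Throughout, $m\ge2$. Let $\mathscr C$ be the space of nonempty compact convex subsets of $\mathbb R^m$, with the Hausdorff metric and its Borel sets. We write $h_C(u)=\max_{x\in C}\langle x,u\rangle$ for the support function, and $V(P)$ for the vertex set of a polytope $P$.

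DEFINITION. A finite signed measure $\mu$ on $\mathscr C$ is *$k$-null* if its image under
$$C\mapsto (h_C(u_1),\dots,h_C(u_k))$$
is zero for all $u_1,\dots,u_k\in\mathbb R^m$. It is *$0$-null* if its total mass is zero. Two laws *agree to order $k$* if their difference is $k$-null.

A $k$-null measure is $j$-null for every $j\le k$. We consider three conditions on a law or a signed measure $\mu$.

ASSUMPTION P1. $|\mu|$-almost every set is a polytope with at most $v$ vertices.

ASSUMPTION P2. Assumption P1 holds, and there are constants $R,\delta>0$ such that $|\mu|$-almost every polytope lies in the ball of radius $R$ about the origin and has its vertices at mutual distances at least $\delta$.

ASSUMPTION P3. Assumption P1 holds, and $\mu$ is concentrated on finitely many polytopes.

Let $\kappa_{\rm all}(v,m)$ be the least $k\ge1$ such that any two laws that satisfy P1 and agree to order $k$ are equal. Define $\kappa_{\rm sep}(v,m)$ and $\kappa_{\rm fin}(v,m)$ in the same way from P2 and P3. Since P3 implies P2, we have $\kappa_{\rm fin}\le\kappa_{\rm sep}\le\kappa_{\rm all}$.

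The normalized positive and negative parts of a nonzero $k$-null measure are *mutually singular* laws that agree to order $k$. Hence each $\kappa$ is also the least $k$ for which zero is the only $k$-null signed measure in the corresponding class.

We use two facts about polytopes; see Ziegler (1995).

(G1) The vertices of a polytope that lie in an open half-space induce a connected subgraph of its edge graph. This is the monotone-path argument of Balinski (1961).

(G2) A $d$-dimensional polytope with $s$ vertices has $O_d(s^{\lfloor d/2\rfloor})$ faces (McMullen 1970). The cyclic $m$-polytope with $s\ge m+1$ vertices has at least $c_m s^{\lfloor m/2\rfloor}$ facets, where $c_m>0$.

**3. A Cramér–Wold theorem for polytopes.** The main result of this section is the following.

THEOREM 3.1. *For all $m\ge2$ and $v\ge1$,*
$$\kappa_{\rm sep}(v,m)=v\qquad\text{and}\qquad v\le\kappa_{\rm all}(v,m)\le 2v .$$

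It follows from the three propositions below. The first recovers the vertices one at a time, from the outside in, at the cost of one direction each. Its moment computation comes from the proof of support theorems for the Radon transform (cf. Strichartz 1982).

PROPOSITION 3.1. *A $v$-null signed measure satisfying* P2 *is zero.*

PROOF. We prove the following claim by induction on $j$. *Let $S\subset\mathbb R^m$ be finite, and let $\mu$ be $j$-null and satisfy* P2. *If $S\subset V(P)$ and $|V(P)\setminus S|\le j$ for $|\mu|$-almost every $P$, then $\mu=0$.* The proposition is the case $S=\varnothing$, $j=v$.

If $\mu$ is concentrated on the single polytope $\operatorname{conv}S$, it vanishes because its total mass is zero. This settles $j=0$. Suppose then that $j\ge1$, that $\mu\ne0$, and that $\mu$ is not concentrated on $\operatorname{conv}S$.

*Step 1: a cap containing at most one vertex.* Let $T$ be the support of the measure $B\mapsto\int |V(P)\cap B|\,d|\mu|(P)$. It is compact and contains the vertices of almost every $P$. A vertex of $P$ outside $S$ lies outside $\operatorname{conv}S$, so $T\not\subset\operatorname{conv}S$.

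Separate a point of $T$ from $\operatorname{conv}S$ by a hyperplane, and move the origin far along its normal, on the side of $S$. Translations preserve the hypotheses. A point $y\in T$ of largest norm then satisfies $y\notin S$ and $r:=\|y\|>0$. (If $S$ is empty, any distant origin will do.) Put $e=y/r$ and
$$W_\eta=\{x:\|x\|\le r,\ \langle x,e\rangle>r-\eta\}.$$
Fix $\eta>0$ so small that $W_{2\eta}$ misses $S$ and has diameter less than $\delta$. Let $E_\eta$ be the set of polytopes with a vertex in $W_\eta$, and define $E_{2\eta}$ likewise. Almost every $P\in E_{2\eta}$ has exactly one vertex $p(P)$ in $W_{2\eta}$. Since $y\in T$, we have $|\mu|(E_\eta)>0$.

*Step 2: one direction locates that vertex.* Let $\varphi$ be smooth and vanish on $(-\infty,r-\eta]$, and let $\|u-e\|<\eta/r$. Every $x\in T\setminus W_{2\eta}$ has $\langle x,u\rangle\le r-\eta$. Thus, almost everywhere,
$$\varphi(h_P(u))=1_{E_{2\eta}}(P)\,\varphi(\langle p(P),u\rangle).$$
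Let $G(P)$ be a monomial in $j-1$ values of $h_P$, with $G=1$ if $j=1$. Let $\nu$ be the image under $p$ of the signed measure $G1_{E_{2\eta}}\mu$. As $\mu$ is $j$-null, $\int\varphi(\langle x,u\rangle)\,d\nu(x)=0$ for all $u$ near $e$. Differentiating at $u=e$ gives
$$\int x^\alpha\,\varphi^{(|\alpha|)}(\langle x,e\rangle)\,d\nu(x)=0\quad\text{for every multi-index }\alpha. \tag{3.1}$$
Fix a smooth $\psi$ that is zero on $(-\infty,r-\eta]$ and positive elsewhere, and take for $\varphi$ its $|\alpha|$-fold primitive from $-\infty$. By (3.1), all moments of the compactly supported measure $\psi(\langle x,e\rangle)\nu$ vanish. Hence the restriction of $\nu$ to $W_\eta$ is zero.

*Step 3: conditioning.* Let $\pi\neq0$ be the image of $1_{E_\eta}|\mu|$ under $p$. Disintegrate $1_{E_\eta}|\mu|$ over $p$ and multiply by the sign $d\mu/d|\mu|$. This gives $1_{E_\eta}\mu=\int\mu_x\,d\pi(x)$, where for $\pi$-almost every $x$ the measure $\mu_x$ has total variation one and is concentrated on $\{p(P)=x\}$.

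By Step 2, $\int G\,d\mu_x=0$ for $\pi$-almost every $x$. This holds simultaneously for the countably many monomials $G$ with rational directions, and then for all directions by continuity. Since the polytopes are bounded, almost every $\mu_x$ is $(j-1)$-null. It also satisfies the other hypotheses of the claim, with $S\cup\{x\}$ and $j-1$. By induction $\mu_x=0$, a contradiction. $\square$

The lower bound comes from a differential operator in the vertex coordinates that annihilates everything observable from $v-1$ directions. We find it by a dimension count of the kind used for holonomic functions (Bernstein 1972, Zeilberger 1990). No result from that theory is needed.

PROPOSITION 3.2. *For $v\ge2$ there is a nonzero $(v-1)$-null signed measure satisfying* P2.

PROOF. Put $k=v-1$. Let $x^0=(x_1^0,\dots,x_v^0)$ consist of distinct points on the curve $(t,t^2,\dots,t^m)$. They are in convex position, and any $m+1$ or fewer of them are affinely independent. Choose a small open neighborhood $U\subset\mathbb R^{mv}$ of $x^0$. On $U$ the map $x\mapsto P(x)=\operatorname{conv}\{x_1,\dots,x_v\}$ is injective, and its values are uniformly bounded, with $v$ uniformly separated vertices.

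For an affine function $\ell$ on $\mathbb R^m$, let
$$K(x,\ell)=\prod_{i=1}^v1\{\ell(x_i)\le0\}.$$
When $\ell=\langle\cdot,u\rangle-t$, this is $1\{h_{P(x)}(u)\le t\}$. It suffices to find a nonzero $\rho\in C_c^\infty(U)$ such that
$$\Psi(\ell_1,\dots,\ell_k):=\int\rho(x)\prod_{j=1}^kK(x,\ell_j)\,dx=0 \tag{3.2}$$
for all nonzero $\ell_1,\dots,\ell_k$. (The zero function gives the same $K$ as the constant $-1$.) The required measure is then the image of $\rho\,dx$ under $x\mapsto P(x)$. Note that $\Psi$ is continuous on nonzero arguments, by dominated convergence, and is unchanged when an argument is multiplied by a positive number.

*Step 1: local coordinates.* Given $\ell^0\ne0$, let $I=\{i:\ell^0(x_i^0)=0\}$, so that $|I|\le m$. Choose $z_0$ with $\ell^0(z_0)\ne0$. Complete $z_0$ and the points $x_i^0$, $i\in I$, to an affine basis by adding $z_1,\dots,z_{m-|I|}$. On the $m$-dimensional affine space $A=\{\ell:\ell(z_0)=\ell^0(z_0)\}$ define
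$$\Lambda_x(\ell)=\big((\ell(x_i))_{i\in I},\ \ell(z_1),\dots,\ell(z_{m-|I|})\big).$$
For $x$ near $x^0$ this is an affine bijection onto $\mathbb R^m$ that depends smoothly on $x$.

There is an open neighborhood $O$ of $\ell^0$ in $A$ such that the signs of $\ell(x_i)$, $i\notin I$, are constant for $\ell\in O$ and $x$ near $x^0$. There, either $K\equiv0$ or
$$K(x,\ell)=1_D(\Lambda_x\ell),\qquad D=(-\infty,0]^{|I|}\times\mathbb R^{m-|I|}.$$
The positive multiples of the elements of $O$ form an open cone. By compactness of the sphere, finitely many such cones, say $M$, cover the nonzero affine functions. Shrink $U$ so that all $M$ descriptions hold on it.

Let $\mathscr F$ be the linear span of the functions $f_\varphi(x)=\int_A\varphi(\ell)K(x,\ell)\,d\ell$, where $\varphi\in C_c^\infty(O)$ and $O$ is one of the $M$ chosen sets. Unless $K\equiv0$ on $O$,
$$f_\varphi(x)=J(x)\int_D\varphi(\Lambda_x^{-1}y)\,dy$$
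with a smooth Jacobian $J$. In particular, the members of $\mathscr F$ are smooth on $U$.

*Step 2: counting derivatives.* The *$N$-jet* of a function at a point is the vector of its partial derivatives of order at most $N$ there. Fix $\bar x\in U$ and put $\bar\varphi=\varphi\circ\Lambda_{\bar x}^{-1}$. The map $\Lambda_{\bar x}\Lambda_x^{-1}$ is affine, and is the identity at $x=\bar x$. By the chain rule, each entry of the $N$-jet of $f_\varphi$ at $\bar x$ is a linear combination, with coefficients independent of $\varphi$, of the numbers
$$\int_Dy^\alpha\,\partial^\beta\bar\varphi(y)\,dy,\qquad|\alpha|,|\beta|\le N. \tag{3.3}$$

In one variable, integration by parts shows that the functional $g\mapsto\int_{-\infty}^0y^ag^{(b)}(y)\,dy$ is a scalar multiple of $\int_{-\infty}^0y^{a-b}g(y)\,dy$ if $a\ge b$, and of $g^{(b-a-1)}(0)$ if $a<b$. The same holds for integrals over $\mathbb R$, except that the second case gives zero. Applying this in each coordinate, we see that (3.3) is a scalar multiple of a functional of $\varphi$ that depends only on $\alpha-\beta\in\{-N,\dots,N\}^m$. Thus the $N$-jets of $\mathscr F$ at any point of $U$ form a space of dimension at most $M(2N+1)^m$.

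Let $\mathscr G$ be the span of the products of $k$ members of $\mathscr F$, and let $\mathscr J_x$ be the space of $N$-jets of $\mathscr G$ at $x$. The jet of a product is multilinear in the jets of its factors. Since $k<v$, we can fix $N$ so large that
$$\dim\mathscr J_x\le M^k(2N+1)^{mk}<\binom{N+mv}{mv}\quad\text{for all }x\in U .$$
The right-hand side is the dimension of the space of all $N$-jets.

*Step 3: the operator.* Choose $\bar x$ maximizing $\dim\mathscr J_x$, and members of $\mathscr G$ whose jets form a basis of $\mathscr J_{\bar x}$. On a neighborhood $U'\subset U$ of $\bar x$ their jets remain independent, so by maximality they form a basis of $\mathscr J_x$. The orthogonal projection onto $\mathscr J_x^\perp$ is therefore smooth on $U'$.

Apply this projection to a fixed nonzero vector of $\mathscr J_{\bar x}^\perp$. We obtain smooth coefficients $c_\gamma$ such that $L=\sum_{|\gamma|\le N}c_\gamma(x)\partial^\gamma$ is a nonzero operator and $Lg=0$ on $U'$ for all $g\in\mathscr G$.

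The formal adjoint $L^*$ is also nonzero. Choose $\chi\in C_c^\infty(U')$ with $\rho:=L^*\chi\ne0$. Then $\int\rho g=0$ for all $g\in\mathscr G$, which says that $\Psi$ is orthogonal to every product $\varphi_1(\ell_1)\cdots\varphi_k(\ell_k)$ of our test functions. By continuity, $\Psi$ vanishes on every product of the chosen sets $O$. Positive scaling now gives (3.2). $\square$

Without Assumption P2, we can still locate each vertex by spending two directions on it.

PROPOSITION 3.3. *A $2v$-null signed measure satisfying* P1 *is zero.*

PROOF. By Fubini's theorem there is a countable dense set $\mathcal D\subset\mathbb R^m$ such that, for each $u\in\mathcal D$, the function $\langle\cdot,u\rangle$ has a unique maximizer $x_P(u)$ on $|\mu|$-almost every $P$. For such $u$ and $P$, and any $z$,
$$\varepsilon^{-1}\big(h_P(u+\varepsilon z)-h_P(u)\big)\to\langle x_P(u),z\rangle\quad\text{as }\varepsilon\downarrow0.$$
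Let $r\le v$ and $u_1,\dots,u_r\in\mathcal D$. As $\mu$ is $2r$-null, dominated convergence gives
$$\int\exp\Big(i\sum_{j=1}^r\langle x_P(u_j),z_j\rangle\Big)\,d\mu(P)=0\quad\text{for all }z_1,\dots,z_r. \tag{3.4}$$
So the image of $\mu$ under $P\mapsto(x_P(u_1),\dots,x_P(u_r))$ is zero.

Suppose $\mu\ne0$, and let $r$ be the largest vertex number that has positive $|\mu|$-measure. On the set where $x_P(u_1),\dots,x_P(u_r)$ are distinct, almost every $P$ is the convex hull of these points. Hence the restriction of $\mu$ to that set is zero. Countably many such sets cover almost all polytopes with $r$ vertices, a contradiction. $\square$

REMARK. If $v\ge4$ and two laws satisfying P1 agree to order $v$, it is enough for equality that *one* of them satisfies P2. Indeed, (3.4) with $r=2$ shows that the two laws give the same distribution to each pair $(x_P(u),x_P(u'))$, $u,u'\in\mathcal D$. The bounds $R$ and $\delta$ therefore pass from one law to the other.

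**4. Laws with finitely many values.** For a finite law, a single direction can detect an edge as well as a vertex, and two edges locate their common endpoint at no further cost. The next theorem measures the resulting saving.

THEOREM 4.1. (a) *For every $v\ge1$,*
$$\lfloor2v/3\rfloor\le\kappa_{\rm fin}(v,2)\le\lceil2v/3\rceil .$$
(b) *Let $m\ge2$ and $q=\lfloor m/2\rfloor$. There are constants $c,C>0$, depending only on $m$, such that for every $v\ge1$,*
$$v-Cv^{1/q}\le\kappa_{\rm fin}(v,m)\le v-cv^{1/q}+1 .$$

We prepare the proof with three lemmas. The first is a geometric form of the familiar parity example of limited independence.

LEMMA 4.1. *Let $Q\in\mathscr C$, and let $x_1,\dots,x_n\notin Q$ be such that every segment $[x_i,x_j]$, $i\ne j$, meets $Q$. For $J\subset\{1,\dots,n\}$ put $P_J=\operatorname{conv}(Q\cup\{x_j:j\in J\})$. Then the sets $P_J$ are distinct, and $\sum_J(-1)^{|J|}\delta_{P_J}$ is $(n-1)$-null.*

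PROOF. For each $u$, at most one index $i$ satisfies $\langle x_i,u\rangle>h_Q(u)$, since otherwise a segment would miss $Q$. Taking $u$ to separate $x_i$ from $Q$, we see that $x_i\in P_J$ exactly when $i\in J$. So the $P_J$ are distinct.

Given $n-1$ directions, some index $i$ satisfies the inequality for none of them. Adding $i$ to $J$, or removing it, reverses the sign and preserves the $n-1$ support values. $\square$

Let $w$ be a linear function that is injective on $V(P)$; we call it the *height*. A *hinge* of $P$ is a path $a,x,b$ on three distinct vertices of its edge graph such that $w(a)<w(x)$. The vertex $x$ is its *center*. Hinges are *disjoint* if they share no vertex.

LEMMA 4.2. *Let $\mu\ne0$ satisfy* P3. *There are an atom $P_0$ of $\mu$ and a height $w$ with the following property. If $P_0$ has $n$ vertices and $t$ disjoint hinges, then $\mu$ is not $(n-t)$-null.*

PROOF. Let $T$ be the union of the vertex sets of the atoms, and choose $w$ injective on $T$. List $T$ by increasing height. Let $P_0$ be the atom whose vertex set has the lexicographically largest indicator vector. Then, for every other atom $P$,
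$$\text{the lowest point of }V(P)\,\triangle\,V(P_0)\text{ belongs to }V(P_0). \tag{4.1}$$

Call $u$ *generic* if $\langle\cdot,u\rangle$ is injective on $T$. For generic $u$ and $a\in T$, let
$$g_{a,u}(P)=1\{h_P(u)=\langle a,u\rangle\}.$$
On an atom $P$, this equals one exactly when $a$ is the vertex of $P$ exposed by $u$. For $a\in V(P_0)$, a *vertex test* is such a function with $g_{a,u}(P_0)=1$.

Next let $[a,x]$ be an edge of $P_0$. The vectors exposing this edge form a nonempty relatively open subset of $(x-a)^\perp$. Choose $u$ in it so that two points of $T$ have the same value of $\langle\cdot,u\rangle$ only if their difference is parallel to $x-a$. In every atom, $u$ exposes either a point or a segment parallel to $x-a$. For small $\varepsilon>0$ the vectors $u_\pm=u\pm\varepsilon(x-a)$ are generic and expose the ends of that face. The *edge test*
$$e_{a,x}=g_{a,u_-}-g_{a,u_+}$$
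equals one at $P_0$. If it is nonzero at an atom $P$, then $u$ exposes an edge $[a,z]$ of $P$ lying on the line through $a$ and $x$.

Let $G$ be the product of the tests $e_{a,x}$ and $e_{b,x}$ over the $t$ hinges, and of one vertex test for each of the remaining $n-3t$ vertices. It has $n-t$ factors. Expanding the product expresses $G$ as a linear combination of functions of $n-t$ support values. Since $G(P_0)=1$, it is enough to show that $G$ vanishes at every other atom, for then $\int G\,d\mu=\mu(\{P_0\})\ne0$.

Suppose $P\ne P_0$ is an atom with $G(P)\ne0$. Every vertex of $P_0$ that is not a center is then a vertex of $P$. By (4.1), the lowest point of $V(P)\triangle V(P_0)$ is the center $x$ of one of the hinges $a,x,b$, and $x\notin V(P)$.

Consider the edge $[a,z]$ of $P$ given by $e_{a,x}$. We have $z\ne a,x$, and a line contains at most two vertices of $P_0$, so $z\notin V(P_0)$. Thus $w(z)>w(x)>w(a)$, and $x$ lies strictly between $a$ and $z$.

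Let $u'$ be the vector used to expose $[b,x]$ in $P_0$. Since $e_{b,x}(P)\ne0$,
$$h_P(u')=\langle b,u'\rangle=\langle x,u'\rangle>\langle a,u'\rangle .$$
It follows that $\langle z,u'\rangle>h_P(u')$, which contradicts $z\in P$. $\square$

It remains to find many disjoint hinges. Counting the components of a polytope graph by the facets of a subpolytope is an idea of Klee (1964), as is the placing of points over the facets of a cyclic polytope that we use afterwards. Here the count has to be applied twice without squaring the exponent.

LEMMA 4.3. *There is $c\in(0,1]$, depending only on $m$, such that every polytope $P\subset\mathbb R^m$ with $n$ vertices has at least $cn^{1/q}-1$ disjoint hinges, for every height.*

PROOF. We may assume that $d=\dim P\ge2$ and work in the affine hull of $P$. Take a maximal family of disjoint hinges, with $t$ members. Let $S$ consist of their vertices together with $d+1$ affinely independent vertices of $P$, so that $s=|S|\le3t+m+1$. Put the origin in the interior of $Q=\operatorname{conv}S$, and let $Q^\circ$ be the polar polytope. We write $f_0$ and $f_1$ for the numbers of vertices and edges.

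The graph $\Gamma$ induced on $V(P)\setminus S$ contains no hinge. Let $B$ be the set of its vertices that have a lower neighbor in $\Gamma$, and let $A$ be the set of the others. Each vertex of $B$ has degree one in $\Gamma$, since otherwise it would be the center of a hinge. Consequently no edge joins two points of $B$. No edge joins two points of $A$ either, so each component of $\Gamma$ contains at most one point of $A$.

For $a\in A$ consider the cap $N_a=\{u\in Q^\circ:\langle a,u\rangle>1\}$. It is nonempty because $a\notin Q$, so it contains a vertex of $Q^\circ$. If $u\in N_a\cap N_{a'}$, the half-space $\{\langle\cdot,u\rangle>1\}$ contains $a$ and $a'$ and misses $S$. By (G1) these points are connected in $\Gamma$, so $a=a'$. The caps are thus disjoint, and $|A|\le f_0(Q^\circ)$.

Put $Q_1=\operatorname{conv}(S\cup A)$. Since $B$ spans no edge, the same argument with $Q_1$ in place of $Q$ gives $|B|\le f_0(Q_1^\circ)$.

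We claim that every vertex of $Q_1^\circ=Q^\circ\setminus\bigcup_aN_a$ lies on an edge of $Q^\circ$. Let $u\in Q_1^\circ$ be in the relative interior of a face $\Phi$ of $Q^\circ$ of dimension at least two, possibly $Q^\circ$ itself. Near $u$, the trace of each cap on $\Phi$ is either empty or an open half-space of $\operatorname{aff}\Phi$ with $u$ on its boundary. Two such half-spaces can be disjoint only if they have the same boundary hyperplane. Hence $Q_1^\circ$ contains a nondegenerate segment with midpoint $u$, and $u$ is not a vertex. This proves the claim.

Each edge of $Q^\circ$ contains at most two vertices of $Q_1^\circ$. Therefore, by (G2),
$$n=s+|A|+|B|\le s+f_0(Q^\circ)+2f_1(Q^\circ)=O_m(s^q)=O_m\big((t+1)^q\big).\qquad\square$$

PROOF OF THEOREM 4.1. *Upper bounds.* Let $\mu\neq0$ satisfy P3. Take $P_0$ and $w$ from Lemma 4.2, and let $n\le v$ be the number of vertices of $P_0$.

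If $m=2$, number the vertices cyclically, starting from the lowest. Every other vertex has a lower neighbor. So the triples $(1,2,3),(4,5,6),\dots$, reversed where necessary, are $\lfloor n/3\rfloor$ disjoint hinges. Since $n-\lfloor n/3\rfloor\le\lceil2v/3\rceil$, the measure $\mu$ is not $\lceil2v/3\rceil$-null.

For general $m$, Lemma 4.3 gives $t$ disjoint hinges with
$$n-t\le n-cn^{1/q}+1\le v-cv^{1/q}+1,$$
where the second inequality uses $c\le1$.

*Lower bound in* (a). We may assume $v\ge3$. Let $p_1,\dots,p_v$ be the vertices of a convex polygon $P$ in cyclic order. The set $I$ of indices $i<v$ that are not divisible by $3$ has $\lfloor2v/3\rfloor$ elements. For $i\in I$, put $i^*=i+1$ if $i\equiv1$ and $i^*=i-1$ if $i\equiv2\pmod 3$. For small $\varepsilon\in(0,1/2)$ define
$$p_i'=(1-\varepsilon)p_i+\varepsilon p_{i^*}\ \ (i\in I),\qquad p_i'=p_i\ \ (i\notin I),\qquad Q=\operatorname{conv}\{p_1',\dots,p_v'\}.$$

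The points $p_i$, $i\in I$, lie outside $Q$. If $i,j\in I$ are cyclically adjacent, then $j=i^*$ and $[p_i,p_j]$ contains $p_i'\in Q$. If they are distinct and not adjacent, the midpoint of $[p_i,p_j]$ is interior to $P$, and so lies in $Q$ for small $\varepsilon$. Thus Lemma 4.1 applies.

For $i\in I$, the point $p_i'$ lies on both $[p_i,p_{i^*}]$ and $[p_i,p'_{i^*}]$. Hence $P_J$ is the convex hull of the $v$ points $p_i$ ($i\in J$) and $p_i'$ ($i\notin J$). We conclude that $\kappa_{\rm fin}(v,2)\ge|I|$.

*Lower bound in* (b). By (G2) there is a cyclic $m$-polytope $Q$ with $s\le Cv^{1/q}$ vertices and at least $v$ facets. We may assume $n:=v-s\ge2$. Choose a relative interior point in each of $n$ facets. The midpoint of any two of these points is interior to $Q$, and remains so when the points are pushed slightly outside $Q$. Lemma 4.1 then gives a nonzero $(n-1)$-null measure on polytopes with at most $s+n=v$ vertices. So $\kappa_{\rm fin}(v,m)\ge v-s$. $\square$

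**5. Conditions for regeneration.** Fix $\theta_0$ in an open set $\Theta\subset\mathbb R^m$. All random functions in this section are real-valued and almost surely *subdifferentiable* at $\theta_0$. This means that $Y'(\theta_0;\cdot)$ exists and is the support function of a set $\partial Y(\theta_0)\in\mathscr C$.

Two random functions *agree to order $k$* if they give the same law to $(Y(\theta_0),Y(\theta_1),\dots,Y(\theta_k))$ for all $\theta_1,\dots,\theta_k$ in a neighborhood of $\theta_0$. Let P denote any one of the assumptions P1, P2, P3, and let $\kappa$ be the corresponding number $\kappa_{\rm all}(v,m)$, $\kappa_{\rm sep}(v,m)$ or $\kappa_{\rm fin}(v,m)$.

LEMMA 5.1. *Suppose that $Y$ and $\tilde Y$ agree to order $\kappa$, and that the laws of their subdifferentials at $\theta_0$ satisfy* P. *Then $(Y(\theta_0),\partial Y(\theta_0))$ and $(\tilde Y(\theta_0),\partial\tilde Y(\theta_0))$ have the same law.*

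PROOF. Passing to the limit in difference quotients shows that $(Y(\theta_0),Y'(\theta_0;u_1),\dots,Y'(\theta_0;u_\kappa))$ has the same law for the two functions. So for each Borel set $B\subset\mathbb R$ the signed measure
$$\mathbb P\big(Y(\theta_0)\in B,\ \partial Y(\theta_0)\in\cdot\,\big)-\mathbb P\big(\tilde Y(\theta_0)\in B,\ \partial\tilde Y(\theta_0)\in\cdot\,\big)$$
is $\kappa$-null. It satisfies P, and is therefore zero. $\square$

Let $0=\xi_0<\xi_1<\cdots$ be finite random times with iid spacings $\tau_j=\xi_j-\xi_{j-1}$. A process *regenerates* at these epochs if its path from $\xi_j$ onward, together with $\tau_{j+1},\tau_{j+2},\dots$, is independent of $(\tau_1,\dots,\tau_j)$ and has the same law for every $j\ge1$.

Given random functions $X_n$, put $Z_n=(X_n(\theta_0),\partial X_n(\theta_0))$, and let $I_n$ indicate whether $n$ is an epoch. We state explicitly the Markov structure that we use.

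ASSUMPTION M. Each $\{X_n(\theta)\}$ is a Markov process, $\{X_n(\theta_0)\}$ regenerates at $\{\xi_j\}$, and $\{(Z_n,I_n)\}$ is a time-homogeneous Markov chain.

ASSUMPTION A2($k$). There are random functions $F_n$, independent of the epochs and agreeing with one another to order $k$, such that on $\{\xi_j=n\}$ the functions $X_n$ and $F_n$ coincide on a random neighborhood of $\theta_0$.

Assumption A2 of Homem-de-Mello (2001) is the version in which the $F_n$ have the same finite-dimensional distributions of every order.

THEOREM 5.1. (a) *Suppose that* M *and* A2($\kappa$) *hold, and that the law of each $\partial F_n(\theta_0)$ satisfies* P. *Then $\{Z_n\}$ regenerates at $\{\xi_j\}$.*

(b) *For $1\le k<\kappa$, part* (a) *is false with* A2($k$) *in place of* A2($\kappa$). *It fails for a system of convex piecewise linear functions in which the vectors $(X_n(\theta_0),\dots,X_n(\theta_k))$, $n\ge0$, are iid for every choice of $\theta_1,\dots,\theta_k$.*

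PROOF. (a) By Lemma 5.1, the pairs $(F_n(\theta_0),\partial F_n(\theta_0))$ have a common law $\pi$. On the event $\{\tau_1=t_1,\dots,\tau_j=t_j\}$, the variable $Z_{\xi_j}$ equals the pair with index $t_1+\dots+t_j$, which is independent of that event. Hence $Z_{\xi_j}$ has law $\pi$ and is independent of $(\tau_1,\dots,\tau_j)$.

By the strong Markov property, the conditional law of $\{(Z_{\xi_j+n},I_{\xi_j+n})\}_{n\ge0}$ given the past is a fixed kernel evaluated at $Z_{\xi_j}$. This path determines the later spacings, and the assertion follows.

(b) By §2 there are mutually singular laws $\mu_0,\mu_1$ that satisfy P and agree to order $k$. Let $z_n=n\bmod2$, let the sets $C_n$ be independent with laws $\mu_{z_n}$, and put
$$X_n(\theta)=F_n(\theta)=h_{C_n}(\theta-\theta_0),\qquad\xi_j=j .$$
Then $Z_n=(0,C_n)$, the vectors in the statement are iid, and A2($k$) holds. By singularity, $z_n$ is almost surely a fixed measurable function of $C_n$. So $\{C_n\}$ is a time-homogeneous Markov chain, and M holds. However, $Z_{\xi_1}$ and $Z_{\xi_2}$ have different laws. $\square$

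Since $\kappa_{\rm fin}(v,2)\to\infty$ with $v$, no fixed order can replace "all finite-dimensional distributions" in Lemma 3.1 or Theorem 3.1 of Homem-de-Mello (2001). This is so even with two parameters and finitely many convex piecewise linear sample functions. Under P2, on the other hand, order $v$ can replace it, and order $v-1$ cannot.

REMARK. If time-homogeneity of $\{Z_n\}$ is dropped, the example can be made nonregenerative for *every* choice of epochs. Take a binary sequence $\{z_n\}$ that is not eventually periodic. Its shifts are distinct, so the path $\{C_{\xi_j+n}\}_{n\ge0}$ determines $\xi_j$. Regeneration would force $\xi_1$ and $\xi_2$ to have the same law, which is impossible since $\xi_1<\xi_2<\infty$.

**6. Examples.**

(1) *Intervals.* Lemma 4.1 is also valid on the line. With $Q=\{0\}$ and the points $\pm1$, it yields the two laws in the example of Homem-de-Mello (2001, §3). With $Q=[2,3]$ and the points $1$ and $4$, it yields the example in §4 of Diaye et al. (2018). On the line the directions $\pm1$ determine the set, so obstructions of higher order need $m\ge2$.

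(2) *An explicit family.* For $J\subset\{-1,1\}^m$ let
$$Y_J(\theta)=\max\Big(\|\theta\|_\infty,\ \max_{\sigma\in J}\frac{\langle\sigma,\theta\rangle}{m-1}\Big).$$
Each point $\sigma/(m-1)$ lies outside the $\ell_1$ unit ball, and the midpoint of any two of them lies in it. Choose $J$ uniformly among the subsets of even size, or uniformly among those of odd size. By Lemma 4.1, the two random functions have the same joint law at any $2^m-1$ parameter values, yet their subdifferentials at the origin have mutually singular laws. Each sample function has at most $2^m+2m$ linear pieces.

(3) *Triangles.* We have $\kappa_{\rm fin}(3,2)=2$ and $\kappa_{\rm sep}(3,2)=3$. Thus pairs of directions distinguish any two finite laws on planar triangles. By the construction in Proposition 3.2, they fail to distinguish some laws whose vertices have compactly supported joint densities.

**7. Concluding remarks.** We have determined the order needed to identify a bounded random polytope with separated vertices. For finite laws we have determined it to within one in the plane, and up to the constant in the second term for fixed $m\ge4$. The obstructions concern the law of the subdifferential process. They do not contradict the ratio formulas for expected subdifferentials, since the expectation of an integrably bounded random convex set depends only on distributions of order one.

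Three gaps remain. For unrestricted laws we have proved only $v\le\kappa_{\rm all}(v,m)\le2v$; the proof of Proposition 3.1 breaks down when vertices can cluster or escape to infinity. For finite laws in the plane, our bounds coincide only when $3$ divides $v$. For finite laws in $\mathbb R^3$, the planar examples and Theorem 4.1(b) place the order between $\lfloor2v/3\rfloor$ and $(1-c)v+1$, and we do not know the leading constant.
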